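# A short proof that local search solves 3-perturbation resilient facility location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and Tijink showed that if an instance of the metric uncapacitated facility location problem is γ-perturbation resilient with γ ≥ 3, then its optimal solution is its only local minimum with respect to adding, dropping, or swapping a facility. We give a short, self-contained proof that chooses the swaps by a greedy matching. It needs neither a reduction of the instance nor a known approximation guarantee for local search. We also include an example showing that the statement fails for every γ with 1 ≤ γ < 3.

## 1. Introduction

The uncapacitated facility location problem (FLP) asks which facilities should be opened so that the costs of opening them and of serving all customers are as small as possible. The problem is NP-hard, even if the service costs are metric. Local search is a simple heuristic for it, but it can get stuck at almost three times the optimal cost [1].

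Manthey and Tijink [10] proved that local search does not get stuck on metric instances whose optimal solution survives every perturbation of the costs by a factor of up to 3. The purpose of this note is to prove their theorem directly from the definitions.

### 1.1. Facility location problem

We use the following metric version of the FLP throughout.

**Instances:** finite sets $F$ of facilities and $D$ of customers, facility costs $f_i \ge 0$, and service costs $c_{ij} \ge 0$ such that
$$c_{ij} \le c_{i'j} + c_{i'j'} + c_{ij'} \qquad \text{for all } i,i' \in F \text{ and } j,j' \in D. \tag{1}$$

**Solutions:** pairs $(X,\sigma)$, where $\emptyset \ne X \subseteq F$ is the set of open facilities and $\sigma: D \to X$ assigns the customers.

**Objective:** minimize $c(X,\sigma) = c_F(X) + \sum_{j \in D} c_{\sigma(j)j}$, where $c_F(X) = \sum_{i \in X} f_i$.

A step of local search adds a facility, drops one, or swaps an open facility for a closed one. Customers are always assigned to a nearest open facility. Thus, $(X,\sigma)$ is a *local minimum* if no solution $(Y,\tau)$ with $|Y \setminus X| \le 1$ and $|X \setminus Y| \le 1$ is cheaper.

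We assume $D \neq \emptyset$. Without customers, a local minimum either has cost zero or consists of one cheapest facility, so it is trivially optimal.

### 1.2. Perturbation resilience

Perturbation resilience goes back to Bilu and Linial [4] and, for center-based clustering, to Awasthi et al. [2]. We use the version for the FLP from [10].

**Definition 1.** Let $\gamma \ge 1$. A *γ-perturbation* of an instance $(F,D,f,c)$ is obtained by multiplying each facility cost and each service cost by its own factor from $[1,\gamma]$. The perturbed costs $(f',c')$ need not satisfy (1).

**Definition 2.** An instance is *γ-perturbation resilient* if there is a solution $(X^\star,\sigma^\star)$ that is the unique optimal solution of every γ-perturbation of the instance.

For $k$-median, Cohen-Addad and Schwiegelshohn [6] showed that local search with sufficiently many simultaneous swaps solves γ-perturbation resilient instances with $\gamma > 3$. Balcan and White [3] argue for $k$-median by inflating all distances that the local minimum does not use and showing that it then becomes optimal. Makarychev and Makarychev [9] call a solution *γ-certified* if it is optimal for some γ-perturbation. We use the same type of perturbation.

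### 1.3. Our contribution

We give a simpler proof of the theorem of Manthey and Tijink (Theorem 4). Their proof first transforms a hypothetical counterexample in three steps, checking that resilience and local minimality survive each step. It then invokes the theorem of Arya et al. [1] that every local minimum is a 3-approximation.

The simplest proof of the latter theorem that we know is due to Gupta and Tangwongsan [7, Section 4.1]. It maps every optimal facility to a nearest open one and calls an open facility good or bad depending on whether it has a preimage. For each bad facility, it selects a nearest preimage, splits the customers into classes, and combines one swap with additions of the other preimages. One could avoid the transformation in [10] by tracking, within that analysis, the costs shared by the two solutions, but these distinctions would remain.

Our proof replaces both the transformation and the approximation theorem by one lemma. We view each customer as an edge between its facilities in the two solutions and take a greedy matching of these edges. This gives one move for each facility to be closed, and a single estimate covers all reassigned customers. The simplification comes from allowing the optimal facility costs to be charged three times. Arya et al. charge them only twice, a refinement that we do not recover and that the theorem does not need.

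Step 1 of our lemma is the standard argument of Korupolu et al. [8]. Greedily selecting customers with disjoint sets of facilities is familiar from LP rounding [11, 5]. What we add is its use for choosing the moves in Step 2, which we have not seen elsewhere. Section 3 shows tightness with a slightly simplified form of the example in [1, 10]. As in [10], we study only the local minima and make no claim about running time.

## 2. Every local minimum is optimal for γ ≥ 3

The following lemma holds for all metric instances, resilient or not. It says that the costs paid only by a local minimum are at most three times the costs paid only by a competing solution.

**Lemma 3.** *Let $(X,\sigma)$ be a local minimum of an instance of the metric FLP, and let $(X^\star,\sigma^\star)$ be any solution. Write $s_j = c_{\sigma(j)j}$, $s_j^\star = c_{\sigma^\star(j)j}$, and $J = \{j \in D : \sigma(j) \ne \sigma^\star(j)\}$. Then*
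$$c_F(X \setminus X^\star) + \sum_{j \in J} s_j \;\le\; 3W, \qquad \text{where } W = c_F(X^\star \setminus X) + \sum_{j \in J} s^\star_j .$$

**Proof.** Let $m_j = \max\{s_j, s^\star_j\}$ and $M = \sum_{j \in J} m_j$. We show that $M \le W$ and $c_F(X \setminus X^\star) \le W + M$. Since $s_j \le m_j$, the left-hand side in the lemma is then at most $W + 2M \le 3W$.

*Step 1: $M \le W$.* For $i \in X^\star$, open $i$ if it is closed, and move to $i$ all customers $j$ with $\sigma^\star(j) = i$ and $s_j^\star < s_j$. This saves service costs of $\sum_{j:\,\sigma^\star(j) = i} (m_j - s^\star_j)$. By local minimality, the saving is at most $f_i$ if $i \notin X$, and it is zero if $i \in X$. Summing over $i \in X^\star$ gives $\sum_{j \in J} (m_j - s^\star_j) \le c_F(X^\star \setminus X)$, that is, $M \le W$.

*Step 2: $c_F(X \setminus X^\star) \le W + M$.* Let $P_j = \{\sigma(j), \sigma^\star(j)\}$. Go through the customers in order of nondecreasing $s_j + s^\star_j$, and select $j$ if $P_j$ is disjoint from the sets $P_k$ of all customers $k$ selected so far. Let $K$ be the set of selected customers. For $i \in X \setminus X^\star$, put
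$$Y_i = (X \setminus \{i\}) \cup \{\sigma^\star(k) : k \in K,\ \sigma(k) = i\}.$$
The sets $P_k$ with $k \in K$ are pairwise disjoint. Hence, the sets $Y_i \setminus X$ are pairwise disjoint subsets of $X^\star \setminus X$ with at most one element each. Moreover, $Y_i$ meets $P_k$ for every $k \in K$, as it contains $\sigma(k)$ or $\sigma^\star(k)$. In particular, $Y_i$ is nonempty and arises from $X$ by a drop or a swap.

Consider a customer $j$ with $\sigma(j) = i$. By the greedy rule, there is a $k \in K$, possibly $j$ itself, with $s_k + s_k^\star \le s_j + s_j^\star$ and $P_j \cap P_k \neq \emptyset$. Pick $u \in P_j \cap P_k$ and $y \in Y_i \cap P_k$. Either $y = u$, or $\{u,y\} = P_k$ and (1) applies. In both cases,
$$c_{yj} \;\le\; c_{uj} + s_k + s^\star_k \;\le\; m_j + s_j + s^\star_j .$$
So moving $j$ from $i$ to $y$ increases its service cost by at most $m_j + s^\star_j$. All customers not served by $i$ can stay where they are. Since switching from $X$ to $Y_i$ is no improvement,
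$$f_i \;\le\; c_F(Y_i \setminus X) + \sum_{j:\,\sigma(j) = i} (m_j + s^\star_j).$$
We sum this over $i \in X \setminus X^\star$. Each customer appears at most once, and those that appear belong to $J$. Thus,
$$c_F(X \setminus X^\star) \le c_F(X^\star \setminus X) + \sum_{j \in J} (m_j + s_j^\star) = W + M. \qquad \square$$

**Theorem 4** (Manthey and Tijink [10, Theorem 5]). *If an instance of the metric FLP is γ-perturbation resilient with $\gamma \ge 3$, then its optimal solution is its only local minimum.*

**Proof.** Let $(X,\sigma)$ be a local minimum, and let $(X^\star,\sigma^\star)$ be the optimal solution. Triple all costs that $(X,\sigma)$ does not pay, that is, all $f_i$ with $i \notin X$ and all $c_{ij}$ with $i \ne \sigma(j)$. This is a γ-perturbation $(f',c')$. The costs paid by both solutions cancel in the following difference, so Lemma 3 yields
$$c'(X,\sigma) - c'(X^\star,\sigma^\star) = c_F(X \setminus X^\star) + \sum_{j \in J} s_j - 3W \le 0 .$$
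Since $(X^\star,\sigma^\star)$ is the unique optimal solution for $(f',c')$, we have $(X,\sigma) = (X^\star,\sigma^\star)$. $\square$

The last inequality holds for every solution $(X^\star,\sigma^\star)$ and does not use resilience. Hence, every local minimum of every metric instance is 3-certified.

## 3. Suboptimal local minima for γ < 3

The constant in Theorem 4 cannot be lowered. To see this, we take the example from [10], which is based on [1], and make its cheap facilities free.

**Theorem 5** (Manthey and Tijink [10, Theorem 6]). *For every γ with $1 \le \gamma < 3$, some γ-perturbation resilient instance of the metric FLP has a local minimum that is not optimal.*

**Proof.** Choose an integer $n \ge 2$ with $\gamma n < 3n - 2$. Let $D = \{1,\dots,n\}$, $F = \{0,1,\dots,n\}$, and
$$f_i = \begin{cases} 2n-2 & \text{if } i = 0, \\ 0 & \text{otherwise,} \end{cases} \qquad\quad c_{ij} = \begin{cases} 1 & \text{if } i \in \{0,j\}, \\ 3 & \text{otherwise.} \end{cases}$$
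All service costs lie in $[1,3]$, so (1) holds.

Let $X^\star = \{1,\dots,n\}$ and $\sigma^\star(j) = j$, and fix any γ-perturbation. Then $(X^\star,\sigma^\star)$ costs at most $\gamma n$, whereas every solution that opens facility $0$ costs at least $3n-2 > \gamma n$. A solution that does not open facility $0$ has no facility costs. In such a solution, customer $j$ pays at most $\gamma < 3$ at facility $j$ and at least $3$ anywhere else. Thus, $(X^\star,\sigma^\star)$ is the unique optimal solution, and the instance is γ-perturbation resilient.

In the unperturbed instance, the solution with $X = \{0\}$ costs $3n-2 > n$, so it is not optimal. Its only facility cannot be dropped, adding a facility saves nothing, and every swap gives a cost of $1 + 3(n-1) = 3n-2$. Hence, it is a local minimum. $\square$
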